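\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\Sb}{\bm{\mathcal S}}
\newcommand{\tb}{\bm t'}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dist}[1]{\langle#1\rangle}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}

\begin{document}

\title{The Cost of Binary Expansion in Semidefinite Hierarchies\\ for Robust Quadratic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mittal, Gokalp and Hanasusanto reformulate robust quadratic programs with mixed-integer uncertainty as copositive programs by expanding each of the $L$ integer parameters into $Q$ bits. We study which level of Parrilo's semidefinite hierarchy is needed before this reformulation benefits from integrality. For $L\ge2$ and a random concave objective of rank one over a box, we prove that, with probability $1-O(L2^{-\Omega(Q)})$, the first $\Omega(LQ)$ levels close at most a $2^{-LQ}$ fraction of the gap left by ignoring integrality. Two integer parameters therefore typically force semidefinite programs of exponential size in this hierarchy. The same bound holds for an affine objective with three additional continuous parameters. Conversely, suppose that all parameters are integer, that the objective is affine or concave, and that the constraint matrix and a factor of the Hessian are integral, with subdeterminants and entrywise $\ell_1$-norm, respectively, at most $\Delta$. We show that level $O(L\log(2L\Delta))$ is then exact, whatever the range of the parameters. For each fixed $L\ge2$, the worst-case level for this class is $\Theta(\min\{Q,\log\Delta\})$.
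\end{abstract}

\section{Introduction}

A robust quadratic program selects a decision $\bm x$ that minimizes a worst-case cost
\begin{equation}\label{eq:Z}
Z(\bm x)=\sup_{\bm\xi\in\Xi}\ \norm{\bm A(\bm x)\bm\xi}^2+\bm\xi^\top\bm D(\bm x)\bm\xi+\bm b(\bm x)^\top\bm\xi+c(\bm x).
\end{equation}
Here, $\Xi$ is a bounded mixed-integer polyhedral set whose first $L$ coordinates take values in $\{0,\dots,2^Q-1\}$. Mittal, Gokalp and Hanasusanto~\cite{MGH} write these coordinates in binary and use a theorem of Burer~\cite{Burer} to express $Z(\bm x)$ as the value of a copositive program of polynomial size. Their basic model has $\bm D=\bm0$, and their Section~5.3 admits any symmetric $\bm D$. They then propose semidefinite inner approximations of the copositive cone, such as the hierarchy of Parrilo~\cite{Parrilo}. In their newsvendor experiment, the lowest level is already much less conservative than the model that ignores integrality.

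Binary expansion makes every fixed level polynomial in $Q$. This is an exponential saving over enumeration only if a low level can still infer from the bits that a combination such as $\bm a^\top\bm\xi$ takes discrete values. We ask when it can.

The classical lower bounds for sum-of-squares hierarchies do not answer this question. Grigoriev~\cite{Grigoriev} and Laurent~\cite{Laurent} prove linear lower bounds for sums of equally weighted binary variables. Their arguments rest on permutation symmetry, whereas a binary expansion has only $L$ bits of each order of magnitude. The knapsack examples of Cheung~\cite{Cheung} and of Kurpisz, Lepp\"anen and Mastrolilli~\cite{KLM} place a constraint exponentially close to an infeasible point, and rounding the right-hand side removes the difficulty. The level required by the unweighted minimum knapsack problem is studied further in \cite{Kurpisz,KSZ}. Binary expansions themselves have been analyzed for branch-and-bound, split cuts and sequential convexification~\cite{OM,DGH,ACD}. On the positive side, lift-and-project hierarchies are exact at a low level when the problem has small treewidth~\cite{WJ,BM}. That result does not apply directly here, since already the square of one integer parameter couples all of its bits.

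The contributions of this paper are the following.
\begin{enumerate}
\item We prove an average-case lower bound. For $L\ge2$ and $Q$ large compared with $\log L$, a random concave objective of rank one over a box requires level $\Omega(LQ)$ before more than a $2^{-LQ}$ fraction of the integrality gap is closed (Theorem~\ref{thm:lower}). The order is optimal, because level $2LQ$ is exact. In contrast, for fixed $L$ and rational data, Lenstra's algorithm~\cite{Lenstra} solves such problems in polynomial time.
\item We prove that the range alone is not the obstacle. For pure-integer sets and affine or concave objectives with integer coefficients bounded in terms of $\Delta$, level $O(L\log(2L\Delta))$ is exact for all ranges, right-hand sides and linear terms (Theorem~\ref{thm:upper}). The two bounds match up to a constant factor for every fixed $L\ge2$ (Corollary~\ref{cor:tight}).
\item We extend the lower bound to the basic model of \cite{MGH}, with an affine objective and three continuous parameters (Theorem~\ref{thm:affine}). We also show that Theorem~\ref{thm:upper} fails once continuous parameters are allowed (Proposition~\ref{prop:slack}).
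\end{enumerate}

The lower bound does not use symmetry, and it does not estimate the eigenvalues of any individual moment matrix. We build a one-parameter family of candidate moment matrices and show, by counting dimensions, that few of them can be far from positive semidefinite. This step adapts the classical comparison of Toeplitz and circulant matrices~\cite{Gray}. The accompanying Fourier estimates are of the kind used for random partitioning problems~\cite{BCP}. The upper bound combines the signed-digit arithmetic of Avizienis~\cite{Avizienis} with the dynamic programming argument behind \cite{WJ,BM}.

Section~\ref{sec:form} defines the hierarchy. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and the upper bound. Section~\ref{sec:ext} treats continuous parameters, and Section~\ref{sec:conc} concludes.

\paragraph{Notation:} We write $[L]=\{1,\dots,L\}$ and let $\mathbf e$ be the all-ones vector. Logarithms are binary. The distance from $x\in\RR$ to $\ZZ$ is $\dist x$. We set $\omega(x)=\exp(2\pi\mathrm ix)$ and $\widehat V(\alpha)=\int V(x)\omega(-\alpha x)\,dx$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences; we do not optimize them. The degree of a function on a Boolean cube is the degree of its multilinear representation. A \emph{character} is a product of distinct factors $1-2\chi_i$, where the $\chi_i$ are the coordinates of the cube. The characters are orthonormal under the uniform expectation $\EE_{\rm unif}$.

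\section{Problem Formulation}\label{sec:form}

We fix the decision $\bm x$ and write \eqref{eq:Z} as $Z=\max_{\bm\xi\in\Xi}f(\bm\xi)$, where $f$ is quadratic and
\[
\Xi=\left\{\bm\xi\in\RR_+^K:\ \bm S\bm\xi=\bm t,\quad \xi_\ell\in\{0,\dots,2^Q-1\}\ \ \forall\ell\in[L]\right\}
\]
is nonempty and bounded. The lifted vector $\bm\zeta\ge\bm0$ consists of $\bm\xi$, the slacks $\bar\xi_\ell$ of the upper bounds, the bits $\chi_{\ell q}$ and their complements $\eta_{\ell q}$. We denote by $\Sb\bm\zeta=\tb$ the system
\[
\bm S\bm\xi=\bm t,\qquad \xi_\ell+\bar\xi_\ell=2^Q-1,\qquad \xi_\ell=\sum_{q=0}^{Q-1}2^q\chi_{\ell q},\qquad \chi_{\ell q}+\eta_{\ell q}=1,
\]
and by $\Sb_j$ the $j$-th row of $\Sb$. In every instance of this paper, $\mathbf e^\top\bm\zeta$ is constant on the affine space $\{\Sb\bm\zeta=\tb\}$, and we assume this throughout. It is automatic when $K=L$.

With a homogenizing variable $\zeta_0$, define the quadratic form
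\[
q(\bm\zeta,\zeta_0)=\sum_j\phi_j(\Sb_j\bm\zeta)^2+\zeta_0\bm\psi^\top\Sb\bm\zeta+\tau\zeta_0^2+\sum_{\ell,q}\gamma_{\ell q}\chi_{\ell q}(\zeta_0-\chi_{\ell q})-\zeta_0^2f(\bm\xi/\zeta_0).
\]
The reformulation of \cite{MGH} minimizes $\tb^\top\bm\psi+\sum_j(t_j')^2\phi_j+\tau$ over all $(\bm\phi,\bm\psi,\bm\gamma,\tau)$ for which $q$ is copositive. Let $\Sigma=\zeta_0+\mathbf e^\top\bm\zeta$. Parrilo's cone $\mathcal C^r$ consists of the quadratic forms $q$ for which $\Sigma^rq$ is a sum of terms $mp^2$ of degree $r+2$, where $m$ is a square-free monomial and $p$ is a form~\cite{Parrilo,ZVP}. The \emph{level-$r$ bound} is
\begin{equation}\label{eq:Zr}
Z^r=\inf\Big\{\tb^\top\bm\psi+\sum_j(t_j')^2\phi_j+\tau:\ q\in\mathcal C^r\Big\}.
\end{equation}
We have $Z^0\ge Z^1\ge\dots\ge Z$, and $\mathcal C^0$ is the cone used in the experiments of \cite{MGH}. Our lower bounds concern two instances, both defined by a direction $\bm a\in[-1,1]^L$ and a center $\bm\xi^*\in[0,2^Q-1]^L$.

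\begin{ex}[Squared Deviation]\label{ex:sq}
Let $\Xi=\{0,\dots,2^Q-1\}^L$ and $f(\bm\xi)=-(\bm a^\top(\bm\xi-\bm\xi^*))^2$.
\end{ex}

\begin{ex}[Absolute Deviation]\label{ex:abs}
Let $B=4L2^Q$, let $f=-(y_1+y_2)$, and let
\[
\Xi=\left\{(\bm\xi,\bm y)\in\{0,\dots,2^Q-1\}^L\times\RR_+^3:\ \bm a^\top(\bm\xi-\bm\xi^*)=y_1-y_2,\ \ y_1+y_2+y_3=B\right\}.
\]
\end{ex}

In both examples, ignoring integrality gives the value $0$. The integrality gap is therefore $|Z|$.

We bound $Z^r$ by means of linear functionals. A \emph{pseudo-expectation of order $d$} is a linear functional $\pE$ on the functions of degree at most $2d$ on $\{0,1\}^{LQ}$ such that $\pE[1]=1$ and $\pE[p^2]\ge0$ whenever $\deg p\le d$. It satisfies the Cauchy--Schwarz inequality for functions of degree at most $d$. It also preserves any pointwise inequality that involves at most $d$ bits, because a nonnegative function of $d$ bits is the square of another such function.

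\begin{lem}\label{lem:weak}
Let $\Lambda$ be a linear functional on the polynomial functions of degree at most $r+2$ on the set $\{\bm\zeta:\Sb\bm\zeta=\tb,\ \bm\chi\in\{0,1\}^{LQ}\}$. Suppose that $\Lambda[1]>0$ and that $\Lambda[mp^2]\ge0$ for all square-free monomials $m$ and polynomials $p$ in $\bm\zeta$ with $\deg(mp^2)\le r+2$. Then $Z^r\ge\Lambda[f]/\Lambda[1]$. In Example~\ref{ex:sq}, every pseudo-expectation of order at least $r+2$ satisfies these conditions.
\end{lem}
\begin{proof}
Take a feasible solution of \eqref{eq:Zr} with value $v$ and set $\zeta_0=1$. On the stated set, $q=v-f$ and $\Sigma$ is a positive constant. Hence $\Lambda[v-f]\ge0$. In Example~\ref{ex:sq}, each coordinate of $\bm\zeta$ is a nonnegative combination of the literals $\chi_{\ell q}$ and $1-\chi_{\ell q}$. Thus $mp^2$ is a nonnegative combination of functions $\pi p^2=(\pi p)^2$, where $\pi$ is a product of literals and $\deg(\pi p)\le r+2$.
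\end{proof}

\begin{lem}\label{lem:strong}
Let $K=L$ and $2\le2d\le r+2$. Then $Z^r=\pE[f]$ for some pseudo-expectation of order $d$ with $\pE[\norm{\bm S\bm\xi-\bm t}^2]=0$. In particular, $Z^r=Z$ for $r\ge2LQ$.
\end{lem}
\begin{proof}
Since $\mathbf e$ lies in the row space of $\Sb$, the form $\norm{\Sb\bm\zeta}^2+\zeta_0^2-\delta\Sigma^2$ is positive semidefinite for some $\delta>0$. Take $\bm\phi=\tau\mathbf e$, $\bm\psi=\bm0$, $\bm\gamma=\bm0$ and $\tau$ large. Then $q$ is a positive semidefinite form plus a form whose coefficients are all positive, so \eqref{eq:Zr} has a Slater point.

The dual cone of $\mathcal C^r$ consists of the maps $q\mapsto\Lambda[\Sigma^rq]$, where $\Lambda$ is a functional on forms of degree $r+2$ that is nonnegative on all terms $mp^2$. No closure is needed: such a $\Lambda$ is nonnegative on every monomial, so it is bounded in terms of $\Lambda[\Sigma^{r+2}]$. Put $h_j=\Sb_j\bm\zeta-t_j'\zeta_0$. Conic duality now yields such a $\Lambda$ with
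\[
\Lambda[\Sigma^r\zeta_0^2]=1,\quad \Lambda[\Sigma^rh_j^2]=0,\quad \Lambda[\Sigma^r\chi_{\ell q}(\zeta_0-\chi_{\ell q})]=0,\quad \Lambda[\Sigma^r\zeta_0^2f(\bm\xi/\zeta_0)]=Z^r .
\]
The form $\Sigma^r$ is a positive combination of all monomials $m$ of degree $r$. Hence $\Lambda[mh_j^2]=0$ for each of them, and by Cauchy--Schwarz $\Lambda$ vanishes on all multiples of $h_j$. It follows that $\Lambda[\Sigma^r\chi_{\ell q}\eta_{\ell q}]=0$, so $\Lambda$ vanishes on all multiples of $\chi_{\ell q}\eta_{\ell q}$, and thus of $\chi_{\ell q}(\zeta_0-\chi_{\ell q})$. Modulo the $h_j$ we have $\Sigma=\kappa\zeta_0$ for a constant $\kappa>0$. Therefore $\pE[p]=\kappa^r\Lambda[\zeta_0^{r+2}p(\bm\chi/\zeta_0)]$ is well defined on functions on the cube and has the required properties. For $d=LQ$ it is the expectation of a probability distribution on $\Xi$.
\end{proof}

\section{A Linear Lower Bound on the Level}\label{sec:lower}

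In this section, we show that the hierarchy is almost blind to integrality on typical instances of Example~\ref{ex:sq}.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $L\ge2$, and draw $\bm a\in[-1,1]^L$ and $\bm\xi^*\in[0,2^Q-1]^L$ independently and uniformly. With probability at least $1-CL2^{-cQ}$, Example~\ref{ex:sq} satisfies
\[
Z\le-4^{-LQ}\qquad\text{and}\qquad Z^r\ge-8^{-LQ}\quad\text{for all }r\le cLQ.
\]
\end{thm}

By enlarging $C$, we may assume that $Q$ exceeds any given absolute constant. We will fix the lowest $b$ bits of each parameter and group the other $Q'$ bits into $h$ digits in base $R$. The parameters are
\begin{gather*}
R=2^{1000},\quad h=\lfloor0.9Q/1000\rfloor,\quad Q'=1000h,\quad b=Q-Q',\quad n=Lh,\quad N=LQ',\\
d=\lfloor n/80\rfloor,\qquad T=2^{N/8},\qquad P=4L2^{Q'+N/40},\qquad \varepsilon=2^{-100N}.
\end{gather*}
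Both $T$ and $P$ are integers. We will use the inequalities $0.8Q\le Q'\le N/2$ and $Q/10\le b\le Q'/8$. The inequality $Q'\le N/2$ is where the assumption $L\ge2$ enters.

For $\bm X\in\{0,\dots,2^{Q'}-1\}^L$, write $X_\ell=\sum_{j=0}^{h-1}R^jX_{\ell j}$ in base $R$ and set $W=\bm a^\top\bm X$. Thus $\bm X$ has $n$ digits and $N$ bits.

\subsection{A Gap in the Fourier Spectrum}

We call $\bm a\in[-1,1]^L$ \emph{generic} if $|a_1|\ge2^{-Q/100}$ and, for every real $\alpha\in[1,T]$, at least $n/10$ of the $n$ pairs $(\ell,j)$ satisfy $\dist{\alpha a_\ell R^j}\ge R^{-0.8}$.

\begin{lem}\label{lem:generic}
Let $\bm a$ be uniform in $[-1,1]^L$. With probability at least $1-C2^{-cQ}$, every $\bm a'\in[-1,1]^L$ with $\norm{\bm a'-\bm a}_\infty\le2^{-LQ}$ is generic.
\end{lem}
\begin{proof}
Fix $\alpha\ge1$. The fractional parts of the numbers $\alpha a_\ell$ are independent and have densities at most $2$. For $x\in[0,1)$, the condition $\dist{xR^j}<3R^{-0.8}$ confines the $(j+1)$-th base-$R$ digit of $x$ to $6R^{0.2}$ values. The digits of a uniform $x$ are independent. Hence the probability that at least $0.9n$ pairs satisfy $\dist{\alpha a_\ell R^j}<3R^{-0.8}$ is at most
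\[
2^L\,2^n\,(6R^{-0.8})^{0.9n}\le24^n2^{-0.72N}\le2^{-0.7N}.
\]
A grid of spacing $2^{-Q'}$ in $[1,T]$ has at most $T2^{Q'}\le2^{0.625N}$ points. Except with probability $2^{-0.075N}$, the above event therefore occurs at none of them. Moving $\alpha$ to the nearest grid point changes $\alpha a_\ell R^j$ by at most $1/R$. Replacing $\bm a$ with $\bm a'$ changes it by at most $T2^{-LQ}2^{Q'}/R\le1/R$. Finally, $|a_1|\ge2^{1-Q/100}$ holds except with probability $2^{1-Q/100}$.
\end{proof}

A random digit in $\{0,\dots,R-1\}$ is \emph{smooth} if it is a constant plus the sum of $20000$ independent uniform variables on $\{0,\dots,R^{0.9}-1\}$. A distribution $\mu$ of $\bm X$ is \emph{admissible} if its digits are independent, each digit is smooth or deterministic, and each $X_\ell$ has at most $h/40$ deterministic digits.

\begin{lem}\label{lem:mix}
The uniform distribution of $\bm X$ is a mixture in which admissible distributions have total weight at least $1-L2^{-h}$.
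\end{lem}
\begin{proof}
Give weight $1/R$ to each smooth digit distribution supported in $\{0,\dots,R-1\}$. These are translates of one distribution, so together they put mass at most $1/R$ on each value. The rest of the uniform digit distribution has mass at most $20000R^{-0.1}\le2^{-80}$, and we split it into point masses. Do this independently for all digits. A given $X_\ell$ receives more than $h/40$ point masses with probability at most $2^h2^{-80h/40}=2^{-h}$.
\end{proof}

\begin{lem}\label{lem:gap}
Let $\bm a$ be generic, let $\mu$ be admissible, and let $p$ be a character of degree at most $2d$ in the bits of $\bm X$. Then $|\EE_\mu[p\,\omega(\alpha W)]|\le\varepsilon$ whenever $1\le|\alpha|\le T$.
\end{lem}
\begin{proof}
The expectation is a product over the digits, with factors of modulus at most $1$. At most $2d\le n/40$ digits meet $p$, and at most $n/40$ are deterministic. So at least $n/20$ smooth digits avoid $p$ and have $\dist\beta\ge R^{-0.8}$, where $\beta=\alpha a_\ell R^j$. By the geometric sum formula, each of them contributes a factor of modulus at most $(2R^{0.9}\dist\beta)^{-20000}\le R^{-2000}$. The product is at most $R^{-100n}=\varepsilon$.
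\end{proof}

\subsection{Construction of the Pseudo-Expectation}

Fix a real even Schwartz function $V$ such that $0\le\widehat V\le1$, with $\widehat V=1$ on $[-1,1]$ and $\widehat V=0$ outside $[-2,2]$. By Poisson summation, its periodization is
\[
V_P(x)=\sum_{i\in\ZZ}V(x+iP)=\frac1P\sum_{|i|\le2P}\widehat V(i/P)\,\omega(ix/P).
\]
We use the signed weight $V_P(s-W)$ as a substitute for conditioning on $W=s$, an event that is empty for almost every $s$. Let $\bm v$ be the vector of all characters of degree at most $d$ in the bits of $\bm X$. Since $d\le N/80000$, its dimension $M$ is at most $2^{N/40}$. The candidate moment matrix is
\[
\bm H(s)=\EE_\mu[\bm v\bm v^\top V_P(s-W)].
\]
The next lemma is the main step of the proof.

\begin{lem}\label{lem:count}
Let $\bm a$ be generic and let $\mu$ be admissible. In any interval of length $P$, the set of $s$ for which $\bm H(s)$ has an eigenvalue below $-MT\varepsilon$ has measure at most $2PM/T$.
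\end{lem}
\begin{proof}
Put $\bm F(\alpha)=\EE_\mu[\bm v\bm v^\top\omega(-\alpha W)]$. By Lemma~\ref{lem:gap}, its operator norm is at most $M\varepsilon$ for $1\le|\alpha|\le T$. Fix an offset $s_0$ and consider the grid $s_j=s_0+j/T$, $0\le j<TP$. Any assignment of vectors in $\mathbb C^M$ to the grid points is interpolated by a unique trigonometric polynomial
\[
\bm u(s)=\sum_{i=0}^{TP-1}\bm u_i\,\omega(is/P),
\]
and the grid average of $\norm{\bm u}^2$ equals $\sum_i\norm{\bm u_i}^2$.

Suppose that the last $2P$ coefficients $\bm u_i$ vanish. Then $\bm u^*\bm H\bm u$ involves only the functions $\omega(is/P)$ with $|i|<TP$. Its grid average is therefore its constant coefficient,
\begin{equation}\label{eq:toeplitz}
\frac1P\sum_{i,i'}\widehat V\Big(\frac{i-i'}P\Big)\,\bm u_i^*\bm F\Big(\frac{i-i'}P\Big)\bm u_{i'} .
\end{equation}
Without the factor $\widehat V$, this expression would equal $\EE_\mu|\bm v^\top\bm u(W)|^2/P\ge0$. The factor affects only terms with $1<|i-i'|/P\le T$. Hence \eqref{eq:toeplitz} is at least
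\begin{equation}\label{eq:almost}
-\frac{M\varepsilon}P\Big(\sum_i\norm{\bm u_i}\Big)^2\ge-MT\varepsilon\sum_i\norm{\bm u_i}^2 .
\end{equation}

Now assume that $\bm H$ has an eigenvalue below $-MT\varepsilon$ at more than $2PM$ grid points. At each such point let $\bm u(s_j)$ be a complex multiple of a corresponding eigenvector, and let $\bm u(s_j)=\bm0$ elsewhere. The vanishing of the last $2P$ coefficients imposes $2PM$ homogeneous linear equations on the multipliers, so there is a nonzero solution. This solution contradicts \eqref{eq:almost}. Every grid thus contains at most $2PM$ exceptional points. Integrating over $s_0\in[0,1/T)$ proves the claim, as $\bm H$ has period $P$.
\end{proof}

It remains to show that the normalizing constant is rarely small. Let $\varrho(s)=\EE_\mu[V(s-W)]$ and $I=[-P/4,P/4]$. The following lemma says that $\varrho$ is nearly the density of the target that we need.

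\begin{lem}\label{lem:density}
Let $\bm a$ be generic and let $\mu$ be admissible. Let $s=\bm a^\top\bm X^*+2^{-b}\bm a^\top\bm U$, where $\bm X^*\sim\mu$ and $\bm U$ is independent and uniform on $[0,1)^L$. Then $s\in I$, and every measurable $E\subseteq I$ satisfies
\[
\Pr[s\in E]\le\int_E\varrho+CL2^{-cQ}.
\]
Moreover, $|\varrho|\le C2^{-7Q'/8+Q/100}$ everywhere.
\end{lem}
\begin{proof}
We have $|s|\le L2^{Q'}\le P/4$. Let $\nu$ be the law of $W$ and let $\varphi$ be the density of $2^{-b}\bm a^\top\bm U$. Then $s$ has density $\nu*\varphi$, while $\varrho=\nu*V$. With $V^+(x)=(T/2)V(Tx/2)$, we write
\[
\nu*\varphi-\varrho=\nu*(\varphi-\varphi*V^+)+\varphi*\nu*(V^+-V)+\nu*(\varphi*V-V).
\]
A shift by $x$ changes $\varphi$ by at most $2^{b+1}|x|/|a_1|$ in $L^1$, and $\int V^+=1$. The first term thus has $L^1$-norm at most $C2^b/(|a_1|T)\le C2^{-Q'/8+Q/100}$. By Lemma~\ref{lem:gap}, the Fourier transform of the second term is bounded by $\varepsilon$ and supported on $1\le|\alpha|\le T$. Its $L^1$-norm on $I$ is therefore at most $PT\varepsilon$. The third term has $L^1$-norm at most $L2^{-b}\norm{V'}_1$. Each of the three bounds is at most $CL2^{-cQ}$.

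For the last claim, every value of $X_1$ has probability at most $R^{-0.9\cdot39h/40}\le2^{-7Q'/8}$. Condition on $X_2,\dots,X_L$ and use $\sum_{i\in\ZZ}|V(x-a_1i)|\le C/|a_1|$.
\end{proof}

\begin{prop}\label{prop:pseudo}
Let $\bm a$ be generic and let $\bm\xi^*$ be uniform on $[0,2^Q-1]^L$. With probability at least $1-CL2^{-cQ}$, there is a pseudo-expectation of order $d$ with
\[
\pE\big[(\bm a^\top(\bm\xi-\bm\xi^*))^2\big]\le2^{-22LQ}.
\]
\end{prop}
\begin{proof}
At a cost of $L2^{-Q}$ in probability, we may draw $\bm\xi^*$ from $[0,2^Q)^L$. Write $\bm\xi^*=2^b\bm X^*+\bm Y^*+\bm U$, where $\bm X^*$, $\bm Y^*\in\{0,\dots,2^b-1\}^L$ and $\bm U\in[0,1)^L$ are independent and uniform. Fix the low bits of $\bm\xi$ by setting $\bm\xi=2^b\bm X+\bm Y^*$. Then $\bm a^\top(\bm\xi-\bm\xi^*)=2^b(W-s)$, with $s$ as in Lemma~\ref{lem:density}. By Lemma~\ref{lem:mix}, it suffices to treat the case where $\bm X^*$ is drawn from an admissible $\mu$.

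The integral of $\varrho$ over $\{s\in I:\varrho(s)<\sqrt\varepsilon\}$ is at most $P\sqrt\varepsilon\le C2^{-cQ}$. Its integral over the exceptional set of Lemma~\ref{lem:count} in $I$ is at most
\[
C2^{-7Q'/8+Q/100}\cdot\frac{2PM}T\le CL2^{Q'/8-3N/40+Q/100}\le CL2^{-N/80+Q/100}\le CL2^{-Q/100}.
\]
By Lemma~\ref{lem:density}, $s$ avoids both sets with the required probability. For such an $s$, define
\[
\Lambda[p]=\EE_\mu[p\,V_P(s-W)]+MT\varepsilon\,\EE_{\rm unif}[p].
\]
Since $\Lambda[\bm v\bm v^\top]=\bm H(s)+MT\varepsilon\,\mathbb I$ is positive semidefinite, $\Lambda[p^2]\ge0$ whenever $\deg p\le d$.

We have $|s-W|\le P/2$. On $[-P/2,P/2]$, the rapid decay of $V$ gives $|V_P-V|\le CP^{-4002}\le C\varepsilon/P^2$. In particular, $\Lambda[1]\ge\sqrt\varepsilon/2$. The Fourier transform of $x^2V(x)$ is a constant multiple of $\widehat V''$, which is supported on $1\le|\alpha|\le2$. Lemma~\ref{lem:gap} with $p=1$ therefore gives $|\EE_\mu[(s-W)^2V(s-W)]|\le C\varepsilon$. Consequently, $\pE=\Lambda/\Lambda[1]$ satisfies
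\[
\pE[4^b(W-s)^2]\le C4^bMTP^2\sqrt\varepsilon\le C2^{-46N}\le2^{-22LQ}.
\]
Here we used $L2^{Q'}\le2^N$ and $LQ\le1.25N$. Fixing the low bits does not increase degrees, so $\pE$ defines a pseudo-expectation of order $d$ on all $LQ$ bits.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:generic}, we may assume that $\bm a$ is generic. Then $\bm a^\top\bm\xi^*$ has density at most $2^{Q/100}/(2^Q-1)$. The points within distance $2^{-LQ}$ of one of the $2^{LQ}$ numbers $\bm a^\top\bm\xi$ form a set of measure at most $2$. Except with probability $C2^{-cQ}$, we thus have
\begin{equation}\label{eq:true}
|\bm a^\top(\bm\xi-\bm\xi^*)|\ge2^{-LQ}\qquad\forall\bm\xi\in\{0,\dots,2^Q-1\}^L,
\end{equation}
and hence $Z\le-4^{-LQ}$. Proposition~\ref{prop:pseudo} and Lemma~\ref{lem:weak} give $Z^r\ge-2^{-22LQ}$ for $r\le d-2$. Since $d-2\ge cLQ$, the theorem follows.
\end{proof}

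\section{Exactness at a Level Independent of the Range}\label{sec:upper}

We now show that a long range is harmless when the coefficients are short and all parameters are integer.

\begin{thm}\label{thm:upper}
Let $K=L$ and $\Delta\ge1$. Let $\bm S$ be an integer matrix whose subdeterminants are at most $\Delta$ in absolute value, and let
\[
f(\bm\xi)=-\norm{\bm G\bm\xi}^2+\bm b^\top\bm\xi+b_0,
\]
where $\bm G$ is an integer matrix, possibly zero, with $\sum_{i,\ell}|G_{i\ell}|\le\Delta$. Then $Z^r=Z$ whenever $r\ge CL\log(2L\Delta)$. The constant $C$ is absolute; in particular, it does not depend on $Q$, $\bm t$, $\bm b$ or $b_0$.
\end{thm}

Because $\bm b$ and $b_0$ are arbitrary, they may depend on the decision $\bm x$. For fixed $L$ and $\Delta$, the hierarchy then reformulates the robust problem exactly, in size polynomial in $Q$. If $\Xi=\{0,\dots,2^Q-1\}$, every concave quadratic has the above form with $\Delta=1$ after scaling. One absolute level is therefore exact for all of them, and the condition $L\ge2$ in Theorem~\ref{thm:lower} is necessary.

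\subsection{Local Signed Digits}

The proof of Theorem~\ref{thm:upper} uses three lemmas. We call $\bm\chi_q=(\chi_{\ell q})_{\ell\in[L]}$ the $q$-th \emph{layer}, and we set $\bm\chi_q=\bm0$ unless $0\le q<Q$. In this section, the parameters are
\[
w=\lceil\log(16L\Delta)\rceil,\qquad \rho=L\Delta^2,\qquad m=\lceil\log(256\rho\Delta)\rceil,\qquad d=L(m+2w+14).
\]
A pseudo-expectation of order $d$ preserves all inequalities that involve at most $m+2w+14$ layers.

\begin{lem}\label{lem:digits}
Let $z=\bm g^\top\bm\xi-k$, where $\bm g\in\ZZ^L$, $\norm{\bm g}_1\le L\Delta$ and $k\in\ZZ$. There are functions $D_0,D_1,\dots$ of the bits, with values in $\{-1,0,1\}$ and only finitely many of them nonzero, such that:
\begin{enumerate}
\item $z=\sum_j2^jD_j$, and $D_j$ depends only on the layers $j-w,\dots,j$;
\item if $D_j\ne0$, then every partial sum $z_l=\sum_{i<l}2^iD_i$ with $l>j$ satisfies $|z_l|\ge2^j/4$.
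\end{enumerate}
\end{lem}
\begin{proof}
Let $k_j$ be the integer nearest to $2^{-j}\big(\sum_{j-w\le q<j}2^q\bm g^\top\bm\chi_q-k\big)$, with ties rounded up, and put
\[
z_j=\sum_{q<j}2^q\bm g^\top\bm\chi_q-k-2^jk_j .
\]
The layers omitted from $k_j$ contribute at most $L\Delta2^{j-w}\le2^j/16$. Hence $|z_j|\le\frac9{16}2^j$. Moreover, $z_j\equiv z\pmod{2^j}$, $z_0=0$, and $z_j=z$ for all large $j$. The integer
\[
D_j=2^{-j}(z_{j+1}-z_j)=\bm g^\top\bm\chi_j+k_j-2k_{j+1}
\]
has modulus at most $27/16$, which gives the first property. If $l>j$ and $|z_l|<2^j/4$, then $z_j-z_l$ is a multiple of $2^j$ of modulus less than $2^j$, so $z_j=z_l$. In the same way $z_{j+1}=z_l$. Thus $D_j=0$.
\end{proof}

The second property says that a nonzero high digit makes $|z|$ large. A pseudo-expectation cannot inspect all higher digits at once, but it recognizes this fact at a suitably chosen position.

\begin{lem}\label{lem:sign}
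Let $\pE$ have order $d$, let $z$ be as in Lemma~\ref{lem:digits}, and put $\delta_j=\pE|D_j|$. Suppose that $4^i\delta_i\le4^j\delta_j$ for all $i>j$. Then there is a function $\sigma$ of at most $w+13$ layers with $|\sigma|=|D_j|$ and $\pE[\sigma z]\ge2^j\delta_j/5$.
\end{lem}
\begin{proof}
Let $Y=\sum_{|i-j|\le6}2^iD_i$ and $\sigma=|D_j|\operatorname{sign}(Y)$. If $D_j\neq0$, then $|Y|\ge|z_{j+7}|-2^{j-6}\ge\frac{15}{64}2^j$. Hence $|\sigma|=|D_j|$ and $\pE[\sigma Y]\ge\frac{15}{64}2^j\delta_j$. The inequalities $\sigma D_i\ge-|D_j|$ and $\sigma D_i\ge-|D_i|$ involve at most $2w+14$ layers. Applying the first for $i<j-6$ and the second for $i>j+6$, we obtain
\[
\pE[\sigma z]\ge\frac{15}{64}2^j\delta_j-2^{j-6}\delta_j-\sum_{i>j+6}2^{-i}4^j\delta_j=\frac{13}{64}2^j\delta_j .\qedhere
\]
\end{proof}

The last lemma is the standard dynamic programming argument.

\begin{lem}\label{lem:dp}
If a nonnegative function of the bits is a sum of functions of at most $l$ consecutive layers each, then it is a sum of nonnegative functions of at most $l$ consecutive layers each.
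\end{lem}
\begin{proof}
Collect the terms that involve the first layer $\bm\chi_0$ into one function $p$, and split off $p-\min_{\bm\chi_0}p\ge0$. What remains is the minimum of the original function over $\bm\chi_0$. It is nonnegative and has the same form with one layer fewer, so the claim follows by induction.
\end{proof}

We also use the proximity theorem of Cook, Gerards, Schrijver and Tardos~\cite{CGST}. Let a polytope in $\RR^L$ contain an integer point and be defined by an integer constraint matrix with subdeterminants at most $\Delta$ in absolute value. Then every minimizer of a linear function over the polytope is within $\ell_\infty$-distance $L\Delta$ of a minimizer over its integer points.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $r\ge2d-2$ and take $\pE$ from Lemma~\ref{lem:strong}. We must show that $\pE[f]\le Z$.

We first treat the constraints. Apply Lemma~\ref{lem:digits} to a component $z$ of $\bm S\bm\xi-\bm t$; note that $\bm t$ is integral because $\Xi\neq\emptyset$. Choose $j$ to maximize $4^j\delta_j$. As $\pE[z^2]=0$, Cauchy--Schwarz gives $\pE[\sigma z]=0$ in Lemma~\ref{lem:sign}, so all $\delta_j$ vanish. Let $N_S$ be the sum of $|D_j|$ over all positions and all constraints. Then $\pE[N_S]=0$, and $N_S=0$ implies $\bm\xi\in\Xi$.

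Next, let $\bm\xi^*$ maximize $f$ over the polytope $\{\bm\xi\in[0,2^Q-1]^L:\bm S\bm\xi=\bm t\}$. We can write
\[
f(\bm\xi^*)-f(\bm\xi)=\lambda(\bm\xi)+\norm{\bm u}^2,\qquad \bm u=\bm G(\bm\xi-\bm\xi^*),
\]
where the affine function $\lambda$ is minimized over this polytope at $\bm\xi^*$. Set $v=\min_\Xi(\lambda+\norm{\bm u}^2)$. Our goal is $\pE[\lambda+\norm{\bm u}^2]\ge v$. The proximity theorem, applied to $\lambda$, yields
\begin{equation}\label{eq:prox}
v\le\min_\Xi\lambda+\rho^2 .
\end{equation}

Delete the zero rows of $\bm G$, so that at most $\Delta$ rows $\bm G_i$ remain. Apply Lemma~\ref{lem:digits} to $z^i=\bm G_i\bm\xi-\lfloor\bm G_i\bm\xi^*\rfloor$. Denote the digits by $D_j^i$ and set $\delta_j^i=\pE|D_j^i|$. Define
\[
u_i^0=u_i-\sum_{j\ge m}2^jD_j^i,\qquad N_G=\sum_i\sum_{j\ge m}|D_j^i|,\qquad \theta=\max_{i,\,j\ge m}4^j\delta_j^i,
\]
with $\theta=0$ if there are no rows. The vector $\bm u^0$ depends only on the first $m$ layers. For a sufficiently large constant $\Gamma$, the inequality
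\[
\lambda+\min\{\norm{\bm u^0}^2,\rho^2\}+\rho^2N_G+\Gamma N_S-v\ge0
\]
holds on the whole cube. To see this, we need only consider points with $N_S=0$, which lie in $\Xi$. If $N_G\ge1$ or $\norm{\bm u^0}\ge\rho$, the inequality follows from \eqref{eq:prox}. Otherwise $\bm u^0=\bm u$, and it follows from the definition of $v$. The left-hand side is a sum of functions of at most $\max\{m,w+1\}$ consecutive layers, so by Lemma~\ref{lem:dp} we may apply $\pE$. Since $\pE[N_G]\le2\Delta4^{-m}\theta$, we obtain
\begin{equation}\label{eq:dp}
\pE[\lambda]+\pE\min\{\norm{\bm u^0}^2,\rho^2\}\ge v-2\rho^2\Delta4^{-m}\theta .
\end{equation}
This settles the case $\bm G=\bm0$.

In general, we show that the quadratic term pays for the loss in \eqref{eq:dp}. Let $\bm y^0$ be the projection of $\bm u^0$ onto the ball of radius $\rho$ about the origin. Then $2\bm u^{0\top}\bm y^0-\norm{\bm y^0}^2\ge\min\{\norm{\bm u^0}^2,\rho^2\}$ and $y_i^0D_j^i\ge-\rho|D_j^i|$. Each of these inequalities involves at most $m+w+1$ layers. Hence
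\begin{equation}\label{eq:low}
\pE[2\bm u^\top\bm y^0-\norm{\bm y^0}^2]\ge\pE\min\{\norm{\bm u^0}^2,\rho^2\}-4\rho\Delta2^{-m}\theta .
\end{equation}
Let $(i,j)$ attain $\theta$, and take $\sigma$ from Lemma~\ref{lem:sign} for $z^i$ and $j$. Obtain $\bm y$ from $\bm y^0$ by adding $2^j\sigma/5$ to its $i$-th coordinate. The difference $z^i-u_i$ is a constant in $[0,1)$, so $\pE[\sigma(u_i-y_i^0)]\ge2^j\delta_j^i/5-(1+\rho)\delta_j^i$. From $\pE\norm{\bm u-\bm y}^2\ge0$ we get
\begin{align*}
\pE\norm{\bm u}^2&\ge\pE[2\bm u^\top\bm y^0-\norm{\bm y^0}^2]+\frac{2^{j+1}}5\pE[\sigma(u_i-y_i^0)]-\frac{4^j}{25}\delta_j^i\\
&\ge\pE[2\bm u^\top\bm y^0-\norm{\bm y^0}^2]+\frac\theta{25}-\rho2^{-m}\theta .
\end{align*}
Combining this with \eqref{eq:dp} and \eqref{eq:low}, and using $2^m\ge256\rho\Delta$, gives
\[
\pE[\lambda+\norm{\bm u}^2]\ge v+\theta\Big(\frac1{25}-5\rho\Delta2^{-m}-2\rho^2\Delta4^{-m}\Big)\ge v .
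\]
Since $d=O(L\log(2L\Delta))$, the theorem follows.
\end{proof}

\subsection{Comparison of the Two Bounds}

Let $r^*(L,Q,\Delta)$ be the smallest level that is exact for all instances covered by Theorem~\ref{thm:upper} with these parameters.

\begin{cor}\label{cor:tight}
Let $L\ge2$ and $Q_0=\min\{Q,\lfloor L^{-1}\log(\Delta/L)\rfloor\}$. If $Q_0\ge C\log L$, then
\[
cLQ_0\le r^*(L,Q,\Delta)\le CL\min\{Q,\log(2L\Delta)\}.
\]
In particular, for fixed $L\ge2$ we have $r^*=\Theta(\min\{Q,\log\Delta\})$ as this minimum tends to infinity.
\end{cor}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:strong} and Theorem~\ref{thm:upper}. For the lower bound, use the results of Section~\ref{sec:lower} with $Q_0$ in place of $Q$. By Lemma~\ref{lem:generic}, some generic $\bm a$ has entries in $2^{-LQ_0}\ZZ$. The row $\bm G=2^{LQ_0}\bm a^\top$ is then integral, has $\ell_1$-norm at most $\Delta$, and has a nonzero first entry. For $\bm\xi^*$ uniform on $[0,2^{Q_0}-1]^L$, we therefore have $\dist{\bm G\bm\xi^*}\ge1/4$ with probability $1/2$. Choose such a $\bm\xi^*$ for which Proposition~\ref{prop:pseudo} also holds. Take $\Xi=\{0,\dots,2^Q-1\}^L$ and $f=-(\bm G(\bm\xi-\bm\xi^*))^2$, so that $Z\le-1/16$. Extend the pseudo-expectation by setting the higher bits to zero. Lemma~\ref{lem:weak} then gives $Z^r\ge-2^{-20LQ_0}>Z$ for $r\le cLQ_0$.
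\end{proof}

\section{Extensions}\label{sec:ext}

We now admit continuous parameters. Section~\ref{sec:affine} transfers the lower bound to an affine objective, and Section~\ref{sec:slack} shows that the assumption $K=L$ cannot be dropped from Theorem~\ref{thm:upper}.

\subsection{Affine Objective Functions}\label{sec:affine}

Example~\ref{ex:abs} belongs to the basic model of \cite{MGH}, with $\bm A=\bm0$ and $\bm D=\bm0$.

\begin{thm}\label{thm:affine}
Theorem~\ref{thm:lower} also holds with Example~\ref{ex:abs} in place of Example~\ref{ex:sq}.
\end{thm}
\begin{proof}
The bound on $Z$ follows from \eqref{eq:true}. Put $z=\bm a^\top(\bm\xi-\bm\xi^*)$, and let $\pE$ and its order $d$ be as in Proposition~\ref{prop:pseudo}. Set $k=r+2$. For a suitable $c$, the condition $r\le cLQ$ implies $2k+1\le d$. We parametrize the solutions of the equality constraints by the bits and $u\in\RR$, through
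\[
y_1=(u+z)/2,\qquad y_2=(u-z)/2,\qquad y_3=B-u.
\]
With $u_i=B/2+iB/(4k)$, define
\[
\Lambda[p]=\pE[p(\cdot,0)]+\theta\sum_{i=0}^k\EE_{\rm unif}[p(\cdot,u_i)],\qquad \theta=2^{-10LQ}B^2\,17^{2k}.
\]
We verify the hypothesis of Lemma~\ref{lem:weak}. After absorbing literals into the square, it suffices to show $\Lambda[gp^2]\ge0$ when $g$ is a square-free monomial in $\bm y$ and $p(\bm\chi,u)$ has degree at most $k$. Since $|z|\le B/4$, we have $g\ge1$ at each node $u_i$. If $g\in\{1,y_3\}$, both parts of $\Lambda[gp^2]$ are nonnegative.

Otherwise, $g(\cdot,0)=zg'$ with $g'$ affine in the bits. Let $\norm\cdot_*$ denote the sum of the absolute coefficients in the character basis. This norm is submultiplicative. We have $\norm z_*\le B/4$, hence $\norm{g'}_*\le B^2$, and $\norm{p(\cdot,0)}_*^2\le2^{LQ}\EE_{\rm unif}[p(\cdot,0)^2]$. By Cauchy--Schwarz, $|\pE[z\pi]|\le2^{-11LQ}$ for every character $\pi$ of degree at most $d$. Therefore
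\[
\pE[(gp^2)(\cdot,0)]\ge-2^{-10LQ}B^2\,\EE_{\rm unif}[p(\cdot,0)^2].
\]
The Lagrange coefficients for extrapolating from $u_0,\dots,u_k$ to $0$ have absolute sum at most $(6k)^k/k!\le17^k$. Thus $p(\cdot,0)^2\le17^{2k}\sum_ip(\cdot,u_i)^2$, and $\Lambda[gp^2]\ge0$ follows.

Finally, $\Lambda[1]\ge1$ and $\Lambda[f]=-\Lambda[u]\ge-\theta(k+1)B$. We have $B\le4^{LQ}$, and $(k+1)17^{2k}\le2^{10k}\le2^{LQ}$ because $k\le d\le LQ/80$. Hence $Z^r\ge-8^{-LQ}$.
\end{proof}

\subsection{Continuous Slack Parameters}\label{sec:slack}

Consider the objective $f=-y_1$ on the set
\begin{equation}\label{eq:slack}
\Xi=\left\{(\xi,y_1,y_2)\in\{0,\dots,2^Q-1\}\times\RR_+^2:\ 2\xi-y_1=1,\ \ y_1+y_2=2^{Q+1}-3\right\}.
\end{equation}
Here $Z=-1$, while ignoring integrality gives $0$. The parameters $y_1$ and $y_2$ are automatically integral. If all three parameters are declared integer and expanded into $Q+1$ bits, Theorem~\ref{thm:upper} gives exactness at an absolute level. The next result shows that this declaration matters. Its proof uses the approximate degree of the OR function~\cite{NS}, in the spirit of the bounds in \cite{Kurpisz}.

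\begin{prop}\label{prop:slack}
If $y_1$ and $y_2$ are treated as continuous in \eqref{eq:slack}, then $Z^r\ge-4(r+1)^2/Q$.
\end{prop}
\begin{proof}
Put $\beta=2(r+1)^2/Q$. We may assume that $\beta\le1/2$, since $Z^r\ge-1$. Let $p$ have degree at most $r+1$ and satisfy $|p|\le1$ on $\{0,1\}^Q\setminus\{\bm0\}$. Its averages over the Hamming weights are interpolated by a univariate polynomial of degree at most $r+1$. Let $H$ be the maximum modulus of this polynomial on $[0,Q]$. Markov's inequality bounds its derivative by $\beta H$, so $H\le1+\beta H$ and $|p(\bm0)|\le H\le1+2\beta$. By linear programming duality, there are weights $\nu(\bm\chi)$, $\bm\chi\ne\bm0$, with $\sum|\nu|\le1+2\beta$ and $p(\bm0)=\sum\nu(\bm\chi)p(\bm\chi)$ for all $p$ of degree at most $r+1$. Define
\[
\Lambda[p]=p(\bm0)+\sum_{\bm\chi\ne\bm0}\frac{|\nu(\bm\chi)|}{y_1(\bm\chi)}\,p(\bm\chi).
\]
All coordinates of $\bm\zeta$ are nonnegative on the cube, except that $y_1(\bm0)=-1$. Each term $mp^2$ in Lemma~\ref{lem:weak} is therefore either nonnegative or equal to $y_1g$, where $g\ge0$ has degree at most $r+1$. In the second case, $\Lambda[y_1g]=-g(\bm0)+\sum|\nu|g\ge0$. The lemma applies, with $\Lambda[1]\ge1$ and $\Lambda[y_1]\le2\beta$.
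\end{proof}

\section{Conclusion}\label{sec:conc}

For a fixed number $L\ge2$ of parameters, all of them integer, and for the affine and concave objectives of Theorem~\ref{thm:upper}, the level at which the hierarchy becomes exact is governed by the shorter of two bit lengths: that of the range and that of the coefficients. With short coefficients, binary expansion yields exact semidefinite programs of size polynomial in $Q$. With random real coefficients, two parameters typically require a linear number of levels before the bound improves noticeably on ignoring integrality.

The lower bound concerns this hierarchy rather than arbitrary semidefinite formulations. It measures progress relative to the integrality gap, which is itself exponentially small compared with the range of the objective. We leave open whether Theorem~\ref{thm:upper} extends to convex quadratic objectives, and what the exact dependence on $L$ is when $\log\Delta$ is much smaller than $LQ$.

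\end{document}
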